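# The Worst-Case Spectrum in Amplitude Sampling of Bounded Bandlimited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A delta-ramp encoder records uniform samples of the amplitude-time function $h$, the nonlinear part of the inverse of $\alpha t+f(t)$. Martínez-Nuevo, Lai, and Oppenheim proved that the spectrum of $h$ decays exponentially when $f$ is bandlimited to $\sigma$ rad/s, $|f(t)|\le A/(1+t^2)$, and $\alpha>A\sigma$. In this paper we assume only that $f$ is real, has finite energy, is bandlimited to $\sigma$ rad/s, and satisfies $|f|\le A<\alpha/\sigma$. We show that the largest out-of-band spectral magnitude of $h$ per unit of input energy is given by a single Bessel function, up to a relative error that vanishes at high frequencies uniformly in $A\sigma/\alpha$. This determines the optimal exponent, polynomial factor, and asymptotic constant for this class. The exponent exceeds the earlier one for all admissible parameters, and their ratio is unbounded. For periodic inputs, the full-scale band-edge sinusoid maximizes every harmonic of the band edge. Under the original decay hypothesis we obtain a still larger exponent, which is optimal up to a factor $1+O(e^{-\sigma})$ in $A$ as $\sigma\to\infty$.

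**Index Terms**—Amplitude sampling, time encoding, bandlimited signals, Bessel functions, Kepler's equation.

## I. Introduction

Classical sampling fixes the measurement times and records amplitudes. Time encoding exchanges these roles, so that the information is carried by the instants at which prescribed events occur. The events may be zero crossings [1], crossings of several levels [2], or the transitions of an asynchronous sigma-delta modulator [3].

Amplitude sampling was introduced by Martínez-Nuevo, Lai, and Oppenheim [4]; see also [5]. A ramp makes the input monotonic, and the crossings of equally spaced levels then give uniform samples of an amplitude-time function $h$. The main spectral result of that work [4, Theorem 2] concerns a real input bandlimited to $\sigma$ rad/s with $|f(t)|\le A/(1+t^2)$, and a ramp of slope $\alpha>A\sigma$. It states that $\hat h(\xi)=O(e^{-2\pi b|\xi|})$ for every $0\le b<a$, where

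$$a=\frac{\alpha}{\sigma}\log\frac{\alpha}{A\sigma}-\frac{\alpha-A\sigma}{\sigma}.\tag{1}$$

We are not aware of a later improvement of (1), or of a matching lower bound.

Much more is known for a sinusoidal input. Inverting a ramp plus a sinusoid amounts to solving Kepler's equation. Bessel computed the Fourier coefficients of the solution, and their size was studied by Carlini, Kapteyn, and Debye [6, Chapters I, VIII, XVII]. Related expansions describe naturally sampled pulse-width modulation [7], whose spectrum was derived for general inputs in [8]. In a different direction, Duffin and Schaeffer [9] compared bounded bandlimited functions pointwise with sinusoids. Weighted comparisons of this kind can be found in [10, Chapter IX] and [11].

In this paper, we show that sinusoids also govern the worst case of the spectrum of $h$. The proof expresses the spectrum through a sum over the complex solutions of $f(z)=\zeta$. A convexity property of Bessel functions reduces the problem to a uniform bound on this sum. We then show that each solution that contributes significantly accounts for the energy of nearly a full cycle of a full-scale sinusoid.

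Section II recalls the transformation and gives an integral formula for $\hat h$. Section III states the spectral results, and Section IV applies them to interpolation of the samples. The proofs are in the appendices.

We use the convention $\hat f(\xi)=\int f(t)e^{-i2\pi\xi t}\,dt$, so that $f$ is bandlimited to $\sigma$ rad/s when $\hat f$ vanishes for $2\pi|\xi|>\sigma$. Such a function is identified with its entire extension. We use two standard facts [12]: an entire function of exponential type at most $\sigma$ with $|f|\le A$ on $\mathbb R$ satisfies $|f(x+iy)|\le Ae^{\sigma|y|}$, and also Bernstein's inequality $|f'(x)|\le A\sigma$. The Bessel function of the first kind is denoted by $J_n$, and the Chebyshev polynomial by $T_n$.

## II. Transformation by Ramp Addition

Let $\mathcal B$ be the set of real $f\in L^2(\mathbb R)$ that are bandlimited to $\sigma$ rad/s and satisfy $|f|\le A$. The inputs treated in [4] form the subset

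$$\mathcal M=\{f\in\mathcal B:\ |f(t)|\le A/(1+t^2)\text{ for all }t\in\mathbb R\}.$$

We always assume $\alpha>A\sigma$. By Bernstein's inequality, $g(t)=\alpha t+f(t)$ is an increasing bijection of $\mathbb R$, and we set

$$h(u)=g^{-1}(u)-u/\alpha.$$

The encoder outputs the times $t_k$ at which $g(t_k)=k\Delta$, so $h(k\Delta)=t_k-k\Delta/\alpha$. Negative slopes need no separate treatment, since changing the signs of $f$ and $\alpha$ replaces $h(u)$ by $h(-u)$.

It is convenient to use the dimensionless quantities

$$\varepsilon=\frac{A\sigma}{\alpha}\in(0,1),\qquad \nu=\frac{2\pi\alpha|\xi|}{\sigma},\qquad \beta=\varepsilon\nu=2\pi A|\xi|.$$

The linear approximation $-f(u/\alpha)/\alpha$ to $h$ occupies the band $\nu\le1$. The spectrum in $\nu>1$ is therefore due entirely to the nonlinearity.

**Proposition 1.** *Let $f\in\mathcal B$ and $\alpha>A\sigma$. Then $h\in L^2(\mathbb R)$, and for $\nu>1$ its Fourier transform has the continuous representative*

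$$\hat h(\xi)=\frac{1}{i2\pi\xi}\int_{\mathbb R}\big(e^{-i2\pi\xi f(t)}-1+i2\pi\xi f(t)\big)e^{-i2\pi\xi\alpha t}\,dt.\tag{2}$$

*If $y\ge0$ and $|\operatorname{Im}f(t+iy)|\le M$ for all real $t$, then for $\nu>1$*

$$|\hat h(\xi)|\le\pi|\xi|\cosh(2\sigma y)\,\|f\|_2^2\,e^{-2\pi|\xi|(\alpha y-M)}.\tag{3}$$

See Appendix A for the proof. Pointwise values of $\hat h$ always refer to (2).

## III. Spectral Properties

### A. Finite-Energy Inputs

A peak constraint does not limit the duration of the input, so we normalize by its energy and define

$$W(\xi)=\sup_{f\in\mathcal B,\ f\ne0}\frac{|\hat h(\xi)|}{\|f\|_2^2}.$$

Our main result identifies this worst-case spectrum.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A,\sigma>0$, $\alpha>A\sigma$, and $\nu=2\pi\alpha|\xi|/\sigma>1$, and put $n=\lfloor\nu\rfloor+1$. Then*

$$\frac{J_n(2\pi A|\xi|)}{\pi A^2|\xi|}\ \le\ W(\xi)\ \le\ \Big(1+C\,\frac{\log 2\nu}{\nu}\Big)\frac{J_n(2\pi A|\xi|)}{\pi A^2|\xi|}.\tag{4}$$

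The proof is given in Appendix B.

The lower bound is approached by long bursts of a full-scale sinusoid of frequency $\sigma\nu/n$. This is the fastest sinusoid strictly inside the band that produces a harmonic at $\xi$. The burst depends on $\xi$, and the spectrum of a fixed input may decay faster than $W$. We therefore also consider the individual decay rate

$$r(f)=\sup\{b\ge0:\ \hat h(\xi)=O(e^{-2\pi b|\xi|})\text{ as }|\xi|\to\infty\}.$$

**Theorem 2.** *Let $\alpha>A\sigma$ and*

$$a_*=\frac{\alpha}{\sigma}\,\kappa(\varepsilon),\qquad \kappa(\varepsilon)=\log\frac{1+\sqrt{1-\varepsilon^2}}{\varepsilon}-\sqrt{1-\varepsilon^2}.$$

*(a) There are $K_1,K_2>0$, depending only on $A,\sigma,\alpha$, such that for $\nu>1$*

$$K_1|\xi|^{-3/2}e^{-2\pi a_*|\xi|}\le W(\xi)\le K_2|\xi|^{-3/2}e^{-2\pi a_*|\xi|}.$$

*(b) We have $\inf_{f\in\mathcal B}r(f)=a_*$.*

*(c) Every nonzero $f\in\mathcal B$ has $r(f)<\infty$.*

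The proof is given in Appendix C.

To compare $a_*$ with (1), observe that

$$a=\max_{y\ge0}\{\alpha y-A(e^{\sigma y}-1)\},\qquad a_*=\max_{y\ge0}\{\alpha y-A\sinh\sigma y\}.\tag{5}$$

Hence $a_*>a$ in all cases. As $\varepsilon\to1$, we have $\sigma a/\alpha\sim\frac12(1-\varepsilon)^2$ and $\sigma a_*/\alpha\sim\frac{2\sqrt2}{3}(1-\varepsilon)^{3/2}$, so $a_*/a\to\infty$. Some rounded values follow.

| $\varepsilon$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\sigma a/\alpha$ | 1.40 | 0.193 | 0.0054 | 0.000050 |
| $\sigma a_*/\alpha$ | 2.00 | 0.451 | 0.0313 | 0.000947 |

Part (c) strengthens [4, Theorem 3], which states that $h$ is not bandlimited except possibly for one value of $\alpha$. There is no exceptional slope, and even superexponential decay is impossible.

### B. Periodic Inputs

For periodic inputs, the same method gives an inequality with no error term.

**Theorem 3.** *Let $f$ be a real trigonometric polynomial of period $P/\sigma$, with frequencies in $[-\sigma,\sigma]$ and $|f|\le A<\alpha/\sigma$. Then $h$ has period $U=\alpha P/\sigma$. For each nonzero $\xi\in U^{-1}\mathbb Z$, and $n=\lceil\nu\rceil$,*

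$$\Big|\frac1U\int_0^U h(u)e^{-i2\pi\xi u}\,du\Big|\le\frac{n}{\sigma\nu^2}\,J_n(\varepsilon\nu).\tag{6}$$

*When $\nu$ is an integer, equality holds if and only if $f(t)=A\cos(\sigma t+\theta)$ for some real $\theta$.*

The proof is given in Appendix D. For $\nu=n$, the bound is $J_n(n\varepsilon)/(n\sigma)$. Thus Bessel's coefficients for Kepler's equation are extremal at every order, and not only asymptotically.

### C. Inputs of Moderate Decrease

The upper bounds in Theorems 1 and 2 apply to $\mathcal M$, but the envelope $A/(1+t^2)$ carries additional information. For fixed $\alpha$ and $\sigma$, define

$$S(y)=\int_0^\sigma\frac{(\sigma-s)\cosh s}{\cosh\sigma-1}\,\sinh(sy)\,ds,\qquad \Lambda(A)=\max_{y\ge0}\{\alpha y-AS(y)\},$$

$$q_\sigma=\coth^2\frac{\sigma}{2}\,\Big(1+\frac{\sigma}{\sigma\sinh\sigma-2\cosh\sigma+2}\Big).$$

Note that $q_\sigma=1+O(e^{-\sigma})$ as $\sigma\to\infty$.

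**Theorem 4.** *For all $A,\sigma>0$ and $\alpha>A\sigma$,*

$$a<a_*<\Lambda(A)\le\inf_{f\in\mathcal M}r(f)\le\Lambda(A/q_\sigma).\tag{7}$$

*Moreover, $a_*^{-1}\inf_{f\in\mathcal M}r(f)\to1$ as $\sigma\to\infty$ with $\varepsilon$ fixed.*

The proof is given in Appendix E.

The exponent (1) has the form $(\alpha/\sigma)\phi(\varepsilon)$. The last assertion shows that $\kappa$ is the best possible $\phi$, even under the exact hypotheses of [4]. For a fixed $\sigma$, (7) brackets the optimal exponent on $\mathcal M$ without determining it, and the bracket is loose when $\sigma$ is small.

## IV. Reconstruction by Bandlimited Interpolation

The reconstruction algorithms of [4] start from

$$h_\Delta(u)=\sum_{k\in\mathbb Z}h(k\Delta)\operatorname{sinc}(u/\Delta-k).$$

For $f\in\mathcal M$, the uniform error was shown there to be $O(e^{-\pi b/\Delta})$ for $b<a$. Theorem 2 leads to the optimal exponent on $\mathcal B$.

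**Proposition 2.** *Let $\alpha>A\sigma$. There is $K_3=K_3(A,\sigma,\alpha)$ such that, for $f\in\mathcal B$ and $0<\Delta<\pi\alpha/\sigma$,*

$$\|h-h_\Delta\|_\infty\le K_3\|f\|_2^2\,\Delta^{3/2}e^{-\pi a_*/\Delta}.$$

*For each $b>a_*$, there is an $f\in\mathcal B$ whose error is not $O(e^{-\pi b/\Delta})$ as $\Delta\to0$.*

See Appendix F for the proof. The condition on $\Delta$ says that the mean crossing rate $\alpha/\Delta$ exceeds the Nyquist rate $\sigma/\pi$.

## V. Conclusion

For real, peak-limited, bandlimited inputs of finite energy and $\alpha>A\sigma$, we determined the worst-case spectrum of the amplitude-time function up to a factor that tends to one at high frequencies. Its exponent is that of Kepler's equation with eccentricity $A\sigma/\alpha$. The same exponent governs the worst-case error of sinc interpolation of the time codes.

## Appendix A: Proof of Proposition 1

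Since $h(g(t))=-f(t)/\alpha$ and $0<g'\le2\alpha$, we have $h\in L^2$. Also,

$$h(u)=\int(\mathbf 1_{g(t)<u}-\mathbf 1_{\alpha t<u})\,dt,$$

and for each $u$ the integrand has one sign. For a Schwartz function $\varphi$, Fubini's theorem therefore gives

$$\int h\varphi=-\int\!\!\int_0^{f(t)}\varphi(\alpha t+s)\,ds\,dt.$$

Take $\varphi=\hat\psi$, with $\psi$ smooth and compactly supported in $\{\nu>1\}$. Then $\int f(t)\varphi(\alpha t)\,dt=\int\hat f(\alpha\xi)\psi(\xi)\,d\xi=0$, so

$$\int\hat h\psi=-\int\!\!\int_0^{f(t)}\!\!\int\psi(\xi)\big(e^{-i2\pi\xi s}-1\big)e^{-i2\pi\xi\alpha t}\,d\xi\,ds\,dt.$$

This converges absolutely because $f\in L^2$. Integrating first in $s$ gives (2) almost everywhere. The right side of (2) is continuous by dominated convergence.

As $h$ is real, it suffices to prove (3) for $\xi<0$. The function $f$ tends to zero uniformly in horizontal strips, so the contour in (2) can be moved to $\mathbb R+iy$. Now use

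$$|e^z-1-z|\le\tfrac12|z|^2e^{\max(\operatorname{Re}z,0)},\qquad \int|f(t+iy)|^2dt\le\cosh(2\sigma y)\|f\|_2^2.$$

The second inequality follows from Plancherel's theorem, since $|\hat f|$ is even. $\square$

## Appendix B: Proof of Theorem 1

We need four lemmas. The first is a form of the classical comparison principle of [9], [10], and we include a short proof. Write $E^*(z)=\overline{E(\bar z)}$.

**Lemma 1.** *Let $E$ and $F$ be entire. Suppose that $E$ has no zeros in $\operatorname{Im}z\ge0$, that $F/E$ and $E^*/E$ are bounded there, and that $F$ is real with $|F|\le|E|$ on $\mathbb R$. Then, for $\operatorname{Im}z>0$, the value $F(z)$ lies in the convex hull of*

$$\{\tfrac12(e^{-i\theta}E(z)+e^{i\theta}E^*(z)):\theta\in\mathbb R\}.$$

*In particular, $|\operatorname{Im}F(z)|\le\frac12|E(z)-E(\bar z)|$.*

*Proof.* Put $p=F/E$ and $b=E^*/E$, and let $X_1,X_2$ be the roots of $X^2-2pX+b$. On $\mathbb R$, the numbers $EX_1,EX_2$ solve $Y^2-2FY+|E|^2=0$, so $|X_1|=|X_2|=1$.

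Each power sum $X_1^k+X_2^k$ is a polynomial in $p$ and $b$, hence bounded and holomorphic in the upper half-plane. By the Phragmén–Lindelöf principle, its modulus is at most 2 there. The Taylor series in $t$ of $(1-X_1t)^{-1}+(1-X_2t)^{-1}$ thus converges for $|t|<1$, which gives $|X_1|,|X_2|\le1$.

If $b=0$, then $|2p|\le1$, as required. Otherwise $2p=X_1+b/X_1$ with $|b|\le|X_1|\le1$. The map $X\mapsto X+b/X$ sends both boundary circles of this annulus onto $\{e^{-i\theta}+be^{i\theta}\}$. Apply the maximum principle to each real-linear functional of this map. $\square$

In particular, let $F$ be real, of type at most 1, and bounded by 1 on $\mathbb R$. Taking $E(z)=e^{-iz}$ gives

$$F(x+iy)\in\mathcal E_y:=\operatorname{conv}\{\cos(\theta+iy):\theta\in\mathbb R\},\qquad y>0.\tag{8}$$

The filled ellipses $\mathcal E_y$ have foci $\pm1$ and are strictly nested.

We call a sequence convex if its second differences are nonnegative.

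**Lemma 2.** *Let $n\ge1$ be an integer and $0<\beta\le n$. Write $J_k=J_k(\beta)$ and $c_k=kJ_k$.*

*(i) For $k\ge n$ we have $0<J_{k+1}\le\beta J_k/(k+1)$. The sequence $(c_k)_{k\ge n}$ has positive second differences.*

*(ii) There are absolute constants $n_0,\gamma>0$ such that $(c_ke^{ky})_{k\ge n}$ is convex whenever $n\ge n_0$ and $0\le y\le\gamma n^{-2/3}$.*

*Proof.* The first positive zero of the Bessel function of order $k$ exceeds $k$ [6, §15.3], so $J_k>0$ for $k\ge n$. The three-term recurrence reads

$$J_{k-1}-2J_k+J_{k+1}=2(k/\beta-1)J_k.\tag{9}$$

Thus $(J_k)_{k\ge n}$ is convex. It tends to zero, so it is nonincreasing, and $2(k+1)J_{k+1}/\beta=J_k+J_{k+2}\le2J_k$. For $k\ge n+1$, put $s=k-1-\beta\ge0$. By (9),

$$D_k:=c_{k-1}-2c_k+c_{k+1}=\frac{2s}{\beta}\,c_k+2J_{k+1}>0.$$

This proves (i).

For (ii), we claim that $c_k-c_{k+1}\le C_0n^{2/3}D_k$ for large $n$ and all $k\ge n+1$, with $C_0$ absolute. Let $L=\lceil n^{1/3}\rceil$. If $s\ge L$, then $D_k\ge2n^{-2/3}c_k$ and the claim follows.

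If $s<L$, then $\beta>n-L$ and $k<n+L+1$. Convexity and positivity give $J_{k+L}-J_{k+L+1}\le J_k/(L+1)$. Summing (9) over the indices $k+1,\dots,k+L$ yields

$$J_k-J_{k+1}\le\Big(\frac{2L(2L+1)}{\beta}+\frac1{L+1}\Big)J_k=O(n^{-1/3})J_k.$$

For large $n$, it follows that $J_k\le2J_{k+1}\le D_k$. Since $c_k-c_{k+1}\le k(J_k-J_{k+1})$, the claim holds in this case too.

Finally, $e^{\pm y}\ge1\pm y$ gives

$$e^{-y}c_{k-1}-2c_k+e^yc_{k+1}\ge(1-y)D_k-2y(c_k-c_{k+1}).$$

The right side is nonnegative for $0\le y\le n^{-2/3}/(1+2C_0)$. $\square$

In the next two lemmas, $F$ is a nonconstant real trigonometric polynomial of period $P$ and degree $d$, with $|F|\le1$ and top frequency $\lambda=2\pi d/P\le1$. We put $Q=\int_0^PF^2$.

For $\zeta\notin[-1,1]$, the function $F-\zeta$ is a Laurent polynomial in $Z=e^{2\pi iz/P}$. It has a pole of order $d$ at the origin and winding number zero along $|Z|=1$. Hence $F(z)=\zeta$ has exactly $d$ roots $z_1,\dots,z_d$ in the upper half-plane, counted modulo $P$ and with multiplicity.

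**Lemma 3.** *Let $\nu$ be a positive multiple of $2\pi/P$, let $n\ge1$ be an integer with $(n-1)\lambda<\nu$, and let $0<\beta\le n$. Put*

$$I_P=\int_0^Pe^{i\beta F(x)}e^{i\nu x}dx,\qquad N(w)=\sum_{j=1}^de^{i\nu z_j}\quad\text{for }\zeta=\tfrac12(w+w^{-1}),\ 0<|w|<1.$$

*Then $N$ extends holomorphically to the unit disk. If $y\ge0$ and $(c_ke^{ky})_{k\ge n}$ is convex, then*

$$|I_P|\le\frac{2\pi n}{\nu}J_n(\beta)\,e^{ny}\sup_{|w|<e^{-y}}|N(w)|.\tag{10}$$

*Proof.* Let $m_k=\int_0^PT_k(F(x))e^{i\nu x}dx$. Then $|m_k|\le P$. Also $m_k=0$ for $k<n$, because the frequencies of $T_k(F)$ are at most $k\lambda<\nu$ in modulus.

Use the residue theorem in $Z$, an integration by parts, and the expansion $\log(1-2ws+w^2)=-2\sum_{k\ge1}T_k(s)w^k/k$. They give

$$N(w)=\frac1{2\pi i}\int_0^P\frac{F'e^{i\nu x}}{F-\zeta}\,dx=-\frac{\nu}{2\pi}\int_0^P\log(1-2wF+w^2)\,e^{i\nu x}dx=\sum_{k\ge n}N_kw^k,$$

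where $N_k=\nu m_k/(\pi k)$. The Jacobi–Anger expansion $e^{i\beta s}=J_0+2\sum_{k\ge1}i^kJ_kT_k(s)$ now yields

$$I_P=2\sum_{k\ge n}i^kJ_km_k=\frac{2\pi}{\nu}\sum_{k\ge n}i^kc_kN_k.\tag{11}$$

Set $b_j=c_{n+j}e^{jy}$ and $\chi(w)=N(ie^{-y}w)/(ie^{-y}w)^n$. We have $|N|\le d$, and the Schwarz lemma gives $|\chi|\le e^{ny}\sup_{|w|<e^{-y}}|N|$ in the unit disk.

We use Fejér's positive-kernel argument for convex sequences [13, Chapter V]. The $b_j$ decay faster than any exponential, and two summations by parts give

$$K(\theta):=b_0+2\sum_{j\ge1}b_j\cos j\theta=\sum_{j\ge0}(b_j-2b_{j+1}+b_{j+2})\Big|\sum_{l=0}^je^{il\theta}\Big|^2\ge0.\tag{12}$$

In terms of the boundary values of $\chi$, (11) becomes

$$I_P=\frac{i^n}{\nu}\int_0^{2\pi}\chi(e^{i\theta})K(\theta)\,d\theta.\tag{13}$$

Since $\int_0^{2\pi}K=2\pi nJ_n(\beta)$, this proves (10). $\square$

The last lemma bounds the sum over the roots by the energy.

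**Lemma 4.** *Let $C_1=151\cosh 11$ and $\delta_*=1/(20C_1)$. If $\zeta=\cos(\theta+iy)$ with $\theta$ real, $0<y\le1/16$, and $\nu y\ge12C_1$, then*

$$\sum_{j=1}^de^{-\nu(\operatorname{Im}z_j-y)}\le\Big(\frac1\pi+9y^{-4}e^{-\delta_*\nu y}\Big)Q.\tag{14}$$

*Proof.* Write $z_j=x_j+iy_j$ and $y_j=(1+\delta_j)y$. By (8), $\delta_j\ge0$. Call a root *shallow* if $\delta_j\le\delta_*$, and *deep* otherwise.

*(a) Near a shallow root, $F$ is almost a sinusoid.* We show that

$$|F(z)-\cos(z-x_j+\theta)|\le C_1\delta_j\qquad\text{for }|z-x_j|\le10.\tag{15}$$

Translate so that $x_j=0$, and put

$$G(z)=F(z)-\cos(z+\theta),\qquad R(z)=\frac{G(z)}{\sin(z+\theta)}.$$

For $\operatorname{Im}z>0$, the point $\cos(z+\theta)$ lies on the boundary of $\mathcal E_{\operatorname{Im}z}$, where the tangent has direction $\sin(z+\theta)$. Both $F(z)$ and $0$ belong to this convex set, and $\operatorname{Im}(-\cot(z+\theta))>0$. Hence $\operatorname{Im}R\ge0$ in the upper half-plane.

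Since $|\sin(\theta+iv)|$ increases with $v>0$,

$$|R(z_j)|=\frac{|\cos(\theta+iy)-\cos(\theta+iy_j)|}{|\sin(\theta+iy_j)|}\le\delta_jy.$$

Put $\rho=|z-z_j|/|z-\bar z_j|$. The Schwarz–Pick inequality $|R(z)-R(z_j)|\le\rho\,|R(z)-\overline{R(z_j)}|$ gives

$$|R(z)|\le\frac{1+\rho}{1-\rho}|R(z_j)|\le\frac{4\delta_jy}{1-\rho^2}=\frac{|z-\bar z_j|^2}{y_j\operatorname{Im}z}\,\delta_jy.$$

Therefore $|G(z)|\,|\operatorname{Im}z|\le144\cosh(11)\,\delta_j$ on the upper half of the circle $|z|=11$. By reflection, this holds on the whole circle, where $|z^2-121|=22|\operatorname{Im}z|$. The maximum principle for $(z^2-121)G(z)$ proves (15).

*(b) Shallow roots are simple and nearly $2\pi$ apart.* Consider the disk $|z-x_j|<1/2$. By (15) and Cauchy's estimates, $F'$ and $F''$ differ there from $-\sin\theta$ and $-\cos\theta$, respectively, by at most $\frac12\cosh\frac12+0.01<1/\sqrt2$. Thus $\operatorname{Re}F'$ or $\operatorname{Re}F''$ has a constant strict sign in the disk.

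Since $\operatorname{Im}F'(x+iv)=\int_0^v\operatorname{Re}F''(x+is)\,ds$, one of $\operatorname{Re}F'$ and $\operatorname{Im}F'$ has a constant strict sign in the upper half-disk. Integration along segments shows that $F$ is injective there (the Noshiro–Warschawski argument). So $z_j$ is simple and is the only root in that half-disk.

Let $z_l$ be any other shallow root, allowing translates by multiples of $P$. Both roots have height at most $1/8$, so $|x_l-x_j|\ge1/4$. Suppose $|x_l-x_j|\le2\pi$. Then (15) holds for both roots on $[x_j-\pi,x_j+\pi]$, and comparing the two cosines gives

$$2\Big|\sin\frac{x_l-x_j}2\Big|\le C_1(\delta_j+\delta_l).$$

Hence $x_l-x_j$ is within $2C_1(\delta_j+\delta_l)\le1/5$ of $2\pi\mathbb Z$. In every case, therefore, $|x_l-x_j|\ge2\pi-2C_1(\delta_j+\delta_l)$.

It follows that the open intervals with centers $x_j$ and half-lengths $\pi-2C_1\delta_j$ form a disjoint $P$-periodic family. By (15), the integral of $F^2$ over the $j$th interval is at least

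$$\pi-4\pi C_1\delta_j-4C_1\delta_j\ge\pi(1-6C_1\delta_j)\ge\pi e^{-12C_1\delta_j}\ge\pi e^{-\nu y\delta_j}.$$

The shallow roots thus contribute at most $Q/\pi$ to (14).

*(c) Deep roots.* Let $\mu$ be the distance from $\zeta$ to $[-1,1]$. From $|\zeta-1|+|\zeta+1|=2\cosh y$ we get $\mu\ge\cosh y-1\ge y^2/2$.

Put $\ell(\omega)=\log|1-\omega/\zeta|+\operatorname{Re}(\omega/\zeta)$. The inequality $\log t\le\frac12(t^2-1)$ gives $\ell(\omega)\le|\omega|^2/(2\mu^2)$ for all complex $\omega$. Taylor's formula gives $|\ell(s)|\le s^2/(2\mu^2)$ for $s\in[-1,1]$.

The integral $\int_0^PF(x+iv)\,dx$ does not depend on $v$. Jensen's formula in $Z$, followed by Parseval's identity, therefore gives for $v\ge0$

$$2\pi\sum_j(v-y_j)_+=\int_0^P\big[\ell(F(x+iv))-\ell(F(x))\big]dx\le\frac{\cosh2v+1}{2\mu^2}\,Q\le\frac{4e^{2v}}{y^4}\,Q.$$

Multiplying by $9e^{-3v}$ and integrating over $v>0$, we obtain $\sum_je^{-3y_j}\le6Q/y^4$. Since $\nu>3$, a deep root satisfies

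$$e^{-\nu(y_j-y)}\le e^{6y}e^{-\delta_*\nu y}e^{-3y_j}.$$

As $6e^{3/8}<9$, the deep roots contribute at most the second term of (14). $\square$

We now prove the theorem. Put $F(x)=f(x/\sigma)/A$ and

$$\Psi(s)=e^{i\beta s}-1-i\beta s,\qquad I(F)=\int_{\mathbb R}\Psi(F(x))e^{i\nu x}dx.$$

By (2), $|\hat h(\xi)|=|I(F)|/(2\pi\sigma|\xi|)$, and $\|f\|_2^2=A^2\|F\|_2^2/\sigma$. It therefore suffices to show that

$$2J_n(\beta)\le\sup_F\frac{|I(F)|}{\|F\|_2^2}\le2J_n(\beta)\Big(1+C\frac{\log2\nu}{\nu}\Big).\tag{16}$$

Here $n=\lfloor\nu\rfloor+1\ge2$ and $\beta<\nu<n$.

*Step 1: the upper bound for periodic functions.* Let $F$ be as in Lemmas 3 and 4, with $\lambda<1$ and $\nu$ a multiple of $2\pi/P$. Then $(n-1)\lambda<\nu$. We claim that

$$|I_P|\le2J_n(\beta)\Big(1+C\frac{\log2\nu}{\nu}\Big)Q.\tag{17}$$

Take $y=5\log\nu/(\delta_*\nu)$. If $\nu$ exceeds an absolute constant $\nu_1$, Lemmas 2(ii) and 4 both apply. Since $w=e^{i\theta-y}$ corresponds to $\zeta=\cos(\theta+iy)$, we have

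$$|N(w)|\le e^{-\nu y}\Big(\frac1\pi+\frac9\nu\Big)Q$$

on $|w|=e^{-y}$, and hence inside this circle. By (10),

$$|I_P|\le2J_n(\beta)\,\frac n\nu\,e^{(n-\nu)y}\Big(1+\frac{9\pi}{\nu}\Big)Q.$$

As $0<n-\nu\le1$, this gives (17).

Suppose instead that $1<\nu\le\nu_1$. The constant and linear terms of $T_k$ contribute nothing to $m_k$, and $|T_k''|\le k^4$ on $[-1,1]$. Thus $|m_k|\le k^4Q$. By (11) and Lemma 2(i),

$$|I_P|\le2J_n(\beta)\,Q\sum_{k\ge n}k^4\,\frac{n^{k-n}\,n!}{k!}.$$

The sum is bounded for $n\le\nu_1+1$, so (17) holds after enlarging $C$.

*Step 2: passage to finite energy.* We have $|\Psi(s)-\Psi(s')|\le\beta^2(|s|+|s'|)|s-s'|$ for real $s,s'$, so $I$ is continuous on real $L^2$.

Choose a real Schwartz function $\varphi$ of type at most 1 with $|\varphi|\le1=\varphi(0)$. The functions $(1-\eta)F((1-2\eta)x)\varphi(\eta x)$ converge to $F$ in $L^2$ as $\eta\downarrow0$. We may therefore assume that $F$ is a nonzero Schwartz function whose type and supremum norm are both less than 1.

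Let $P=2\pi m/\nu$ with $m\to\infty$ through the integers, and put $F_P(x)=\sum_kF(x+kP)$. By Poisson summation, $F_P$ is a real trigonometric polynomial with top frequency less than 1. Moreover, $F_P-F=O(P^{-2})$ uniformly on $[-P/2,P/2]$. For large $P$, then, $F_P$ is nonconstant and bounded by 1, and

$$\int_{-P/2}^{P/2}F_P^2\to\|F\|_2^2,\qquad I_P=\int_{-P/2}^{P/2}\Psi(F_P)e^{i\nu x}dx\to I(F).$$

The upper bound in (16) now follows from (17).

*Step 3: the lower bound.* Let $\varphi$ be a nonzero bandlimited Schwartz function with $0\le\varphi\le1$. Since $\nu/n<1$, the function $F_L(x)=\varphi(x/L)\cos(\nu x/n)$ is admissible for large $L$.

Expand $\Psi(\varphi(s)\cos\theta)$ in a Fourier series in $\theta$. Its $k$th coefficient is $O(\varphi(s)^2/(1+k^2))$, so we may integrate term by term. Since $n\ge2$, the coefficient of $e^{-in\theta}$ is $i^nJ_n(\beta\varphi(s))$. The Riemann–Lebesgue lemma gives, as $L\to\infty$,

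$$\frac{I(F_L)}L\to i^n\int J_n(\beta\varphi(s))\,ds,\qquad \frac{\|F_L\|_2^2}L\to\frac12\int\varphi^2.$$

Now let $\varphi\to\mathbf 1_{[0,1]}$ in $L^1$, by convolving this indicator with a nonnegative bandlimited Schwartz approximate identity. The function $J_n$ is Lipschitz and vanishes at zero. The modulus of the ratio of the two limits therefore tends to $2J_n(\beta)$. $\square$

## Appendix C: Proof of Theorem 2

The following family of inputs supplies the upper bounds on $r(f)$.

**Lemma 5.** *Let $p\ge0$ be bounded and measurable on $[0,\sigma]$, with $0<\int p\le1$. Put*

$$f(t)=-A\int_0^\sigma p(s)\sin(st)\,ds,\qquad V(y)=\alpha y-A\int_0^\sigma p(s)\sinh(sy)\,ds.$$

*Then $f\in\mathcal B$, and $h$ has no holomorphic extension to a strip $|\operatorname{Im}w|<b$ with $b>\max_{y\ge0}V(y)$. In particular, $r(f)\le\max_{y\ge0}V(y)$.*

*Proof.* Clearly $|f|\le A$, and $f\in L^2$ by Plancherel's theorem. The function $V$ is concave on $[0,\infty)$, with $V(0)=0$, $V'(0)>0$, and $V(y)\to-\infty$. It attains its maximum at some $y_1>0$. Since $g(iy)=iV(y)$, we have $g'(iy_1)=0$.

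Suppose the extension exists, and set $H(w)=w/\alpha+h(w)$. The image of the segment $[0,iy_1]$ under $g$ lies in the strip. The identity $H(g(z))=z$ therefore continues to a neighborhood of this segment. Differentiating it at $iy_1$ gives $0=1$, a contradiction.

Finally, a bound $\hat h(\xi)=O(e^{-2\pi b|\xi|})$ would provide such an extension by Fourier inversion. $\square$

*(a)* Debye's formula [6, §8.4] states that

$$J_n(nx)\sim\frac{e^{-n\kappa(x)}}{\sqrt{2\pi n}\,(1-x^2)^{1/4}}\qquad(n\to\infty),$$

uniformly for $x$ in compact subsets of $(0,1)$. Take $x=\varepsilon\nu/n=\varepsilon+O(1/\nu)$. Then $n\kappa(x)=\nu\kappa(\varepsilon)+O(1)=2\pi a_*|\xi|+O(1)$, and (4) gives the claim for large $\nu$. On any bounded range of $\nu>1$, both sides of (4) are bounded above and away from zero.

*(b)* Part (a) gives $r(f)\ge a_*$ on $\mathcal B$. Apply Lemma 5 with $p$ the uniform probability density on $[\sigma-\eta,\sigma]$. Then

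$$r(f)\le\max_{y\ge0}V(y)\le\max_{y\ge0}\{\alpha y-A\sinh((\sigma-\eta)y)\}.$$

By (5), the right side tends to $a_*$ as $\eta\downarrow0$.

*(c)* If $r(f)=\infty$, then $H(w)=w/\alpha+h(w)$ is entire and $H(g(z))=z$ on $\mathbb C$. So $g$ is an injective entire function, and hence affine. Since $f\in L^2$, this forces $f=0$. $\square$

## Appendix D: Proof of Theorem 3

The periodicity of $h$ follows from $g(t+P/\sigma)=g(t)+U$. For constant $f$, the left side of (6) is zero. Otherwise let $F(x)=f(x/\sigma)/A$. Integration by parts and the substitution $u=g(t)$ give

$$\frac1U\int_0^Uh(u)e^{-i2\pi\xi u}du=\frac{1}{i2\pi\xi U}\int_0^{P/\sigma}e^{-i2\pi\xi g(t)}dt.$$

The modulus of this quantity is $|I_P|/(\sigma\nu P)$.

We have $(n-1)\lambda<\nu$ and $\beta<n$. By Lemma 2(i), Lemma 3 applies with $y=0$. Since $|N|\le d\le P/(2\pi)$, inequality (6) follows.

Now let $\nu=n$. If $F(x)=\cos(x+\theta)$, then $|I_P|=PJ_n(\beta)$ and equality holds.

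Conversely, suppose equality holds. The kernel (12) is strictly positive by Lemma 2(i), so (13) forces $\chi$ to be a constant of modulus $d$. Thus $|N(w)|=de^{-ny}$ on $|w|=e^{-y}$, and we take $y=1/16$. By (8), each of the $d$ terms of $N(w)$ has modulus at most $e^{-ny}$. All the roots therefore have $\delta_j=0$. Estimate (15), whose proof does not involve $\nu$, shows that $F$ is a translate of the cosine. $\square$

## Appendix E: Proof of Theorem 4

*Step 1: the lower bounds.* The weight in the definition of $S$ is a probability density on $[0,\sigma]$. Hence $S(y)<\sinh\sigma y$ for $y>0$, and (5) gives $a<a_*<\Lambda(A)$.

Consider the entire function

$$E(z)=\int_0^\sigma(\sigma-s)\cosh(s(1-iz))\,ds=\frac{\cosh(\sigma(1-iz))-1}{(1-iz)^2}.$$

For $z=x+iy$ with $y\ge0$,

$$|E(z)|=\frac{\cosh(\sigma(1+y))-\cos\sigma x}{x^2+(1+y)^2}.\tag{18}$$

Let $f\in\mathcal M$. By (18), $|f|\le A|E|/(\cosh\sigma-1)$ on $\mathbb R$. The functions $(1-iz)^2f(z)$ and $(1-iz)^2E^*(z)$ have type at most $\sigma$ and are bounded on $\mathbb R$, so they are $O(e^{\sigma y})$. By (18) again, $f/E$ and $E^*/E$ are bounded for $y\ge0$.

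Lemma 1, applied with the majorant $AE/(\cosh\sigma-1)$, gives

$$|\operatorname{Im}f(x+iy)|\le\frac{A}{\cosh\sigma-1}\Big|\int_0^\sigma(\sigma-s)\sinh(s(1-ix))\sinh(sy)\,ds\Big|\le AS(y).$$

Taking the best $y$ in (3), we conclude that $r(f)\ge\Lambda(A)$.

*Step 2: the upper bound.* In Lemma 5, take $p(s)=(\sigma-s)\sinh s/(\cosh\sigma+1)$. The resulting input is $f=A\operatorname{Im}E/(\cosh\sigma+1)$ on $\mathbb R$, which belongs to $\mathcal M$ by (18). Write $S_-(y)=\int_0^\sigma p(s)\sinh(sy)\,ds$. For $y>0$,

$$\frac{S(y)}{S_-(y)}=\coth^2\frac\sigma2\,\left(1+\frac{\int_0^\sigma(\sigma-s)e^{-s}\sinh(sy)\,ds}{\int_0^\sigma(\sigma-s)\sinh s\,\sinh(sy)\,ds}\right).$$

The functions $\sinh(sy)/s$ and $\sinh s$ increase with $s$, while $e^{-s}$ decreases. Apply Chebyshev's integral inequality with weight $s(\sigma-s)$ to the numerator and to the denominator. It bounds the quotient of integrals by

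$$\frac{\int_0^\sigma s(\sigma-s)e^{-s}ds}{\int_0^\sigma s(\sigma-s)\sinh s\,ds}\le\frac{\sigma}{\sigma\sinh\sigma-2\cosh\sigma+2}.$$

Hence $S_-\ge S/q_\sigma$, and Lemma 5 gives $r(f)\le\Lambda(A/q_\sigma)$.

*Step 3: the limit.* The probability density in $S$ has mean

$$\sigma-\frac{2(\sinh\sigma-\sigma)}{\cosh\sigma-1}\ge\sigma-2.$$

For $\sigma>2$, Jensen's inequality gives $S(y)\ge\sinh((\sigma-2)y)$. By (5),

$$\Lambda(A/q_\sigma)\le\frac{\alpha}{\sigma-2}\,\kappa\Big(\frac{\varepsilon(\sigma-2)}{\sigma q_\sigma}\Big).$$

For fixed $\varepsilon$, the ratio of the right side to $a_*$ tends to 1 as $\sigma\to\infty$. $\square$

## Appendix F: Proof of Proposition 2

We have $\hat h\in L^2$, and its tails decay exponentially, so $\hat h\in L^1$. For a continuous function with integrable Fourier transform, the aliasing bound of Weiss and Brown [14], also used in [4], states that

$$\|h-h_\Delta\|_\infty\le2\int_{|\xi|>1/(2\Delta)}|\hat h(\xi)|\,d\xi.$$

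Integrating the upper bound of Theorem 2(a) proves the first assertion.

Let $b>a_*$. The construction in Appendix C(b) gives an $f\in\mathcal B$ for which $h$ has no holomorphic extension to $|\operatorname{Im}w|<b$. Suppose that its error is $O(e^{-\pi b/\Delta})$. We use Bernstein's telescoping argument. The entire function $h_{\pi/(k+1)}-h_{\pi/k}$ has type at most $k+1$ and is $O(e^{-bk})$ on $\mathbb R$. It is therefore $O(e^{-k(b-|\operatorname{Im}w|)})$ in the strip. Summing over $k$ extends $h$ holomorphically to the strip, a contradiction. $\square$

## References

[1] B. F. Logan, "Information in the zero crossings of bandpass signals," *Bell Syst. Tech. J.*, vol. 56, no. 4, pp. 487–510, 1977.

[2] J. W. Mark and T. D. Todd, "A nonuniform sampling approach to data compression," *IEEE Trans. Commun.*, vol. 29, no. 1, pp. 24–32, 1981.

[3] A. A. Lazar and L. T. Tóth, "Time encoding and perfect recovery of bandlimited signals," in *Proc. IEEE ICASSP*, 2003.

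[4] P. Martínez-Nuevo, H.-Y. Lai, and A. V. Oppenheim, "Delta-ramp encoder for amplitude sampling and its interpretation as time encoding," *IEEE Trans. Signal Process.*, 2019, doi:10.1109/TSP.2019.2904027; arXiv:1802.04672.

[5] H.-Y. Lai, P. Martínez-Nuevo, and A. V. Oppenheim, "An iterative reconstruction algorithm for amplitude sampling," in *Proc. IEEE ICASSP*, 2017.

[6] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[7] H. S. Black, *Modulation Theory*. Van Nostrand, 1953.

[8] Z. Song and D. V. Sarwate, "The frequency spectrum of pulse width modulated signals," *Signal Process.*, vol. 83, no. 10, pp. 2227–2258, 2003.

[9] R. J. Duffin and A. C. Schaeffer, "Some properties of functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 44, no. 4, pp. 236–240, 1938.

[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. Amer. Math. Soc., 1980.

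[11] A. Bergman, "Hörmander's inequality and point evaluations in de Branges space," *Rev. Mat. Iberoam.*, vol. 42, no. 2, pp. 551–572, 2026.

[12] R. P. Boas, Jr., *Entire Functions*. Academic Press, 1954.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed., vol. I. Cambridge Univ. Press, 1959.

[14] J. L. Brown, Jr., "On the error in reconstructing a non-bandlimited function by means of the bandpass sampling theorem," *J. Math. Anal. Appl.*, vol. 18, pp. 75–84, 1967.
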